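# Biased Soft Modularity Has No Spurious Local Maxima in Overlapping Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Modularity is usually optimized by local updates, which can stop far from the best clustering. Hollocou, Bonald and Lelarge proposed a local algorithm for a soft version of modularity, and asked how a bias parameter in its update rule affects the solution. We show that a suitable bias, together with a resolution parameter, removes all spurious local maxima in the stochastic block model. Up to a permutation of the labels, the non-convex objective then has a single local maximum, from which the planted communities are read off exactly. The communities may overlap moderately, have different sizes and leave nodes uncovered. Their number is unknown and may grow with the graph. For equal sizes, the signal needed is within a constant factor of the larger of the Kesten–Stigum bound and the exact recovery bound. An ascent algorithm therefore finds the communities in polynomial time from any starting point. Without the bias, no local maximum can represent an overlap that contains an induced pair of disjoint edges.

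## 1 Introduction

Modularity [16] is one of the most common objectives for graph clustering, and it is mostly optimized by local search, as in the Louvain algorithm [7]. Local search returns a local maximum, and these can be poor. As soon as a block model has three communities, modularity has local maxima far from the planted partition, even when the communities are very clear [6].

Hollocou, Bonald and Lelarge [12] replace the partition by a stochastic matrix with $n$ rows and $n$ columns. A node can then have several memberships, and the number of clusters is not an input. Their algorithm, MODSOFT, updates one row at a time by a gradient step followed by a projection onto the simplex. They test it on a block model with overlaps, but give no recovery guarantee. In their last appendix, they report that multiplying the current row by a *bias* $b$ is sometimes helpful, and they leave the effect of $b\neq1$ open.

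The main contribution of this paper is to show that a bias $b<1$ changes the nature of the problem. In the overlapping block model, with the bias and the resolution in explicit ranges, the following holds with high probability:

1. there is only one local maximum, up to a permutation of the labels;
2. it determines every community exactly, including the overlaps;
3. the constants in the conditions do not depend on the number of communities;
4. an ascent algorithm finds the communities in polynomial time from every starting point.

The proof sets two facts against each other. The bias makes the row of a node a Lipschitz function of the rows of its neighbors, so nodes of the same community have similar rows. Second-order optimality forbids many nodes of a community from holding the same label fractionally. A community must therefore own a label, unless its rows consist mostly of noise, and a spectral estimate excludes this last case.

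Section 2 fixes the notations and Section 3 reviews earlier work. Section 4 defines the objective, and Section 5 treats the case without bias. Section 6 states the main results and Section 7 gives the algorithm. Section 8 concludes. The appendices contain the complete proofs.

## 2 Notations

Let $G$ be a simple undirected graph on a set $V$ of $n$ nodes, with adjacency matrix $W$, degrees $w_i$ and total degree $w=\sum_iw_i$. Let $\mathcal X$ be the set of non-negative $n\times n$ matrices $p$ whose rows sum to $1$. We write $p_{i\cdot}$ for a row and $p_{\cdot k}$ for a column. Column indices are called *labels*, and *cluster* $k$ is the set $\{i:p_{ik}>0\}$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm, for both vectors and matrices. The operator norm is $\|\cdot\|_{\rm op}$. The Euclidean projection onto the probability simplex is $\pi(x)=(x-\theta\mathbf 1)_+$, where $\theta$ makes the entries sum to $1$. It is $1$-Lipschitz, and it is unchanged when a constant is added to all entries of $x$.

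## 3 Related work

### 3.1 Local optimization

Cohen-Addad et al. [10] prove that a variant of the local phase of Louvain recovers two balanced communities from a random bisection, when the signal is strong enough. For three or more communities, Bhamidi et al. [6] show that modularity has the overlap gap property, which traps local updates. The projected power method reaches the exact recovery threshold [20], given the number of communities and a partially correct starting point. For a planted clique of size $C\sqrt n$, Gheissari, Jagannath and Xu [11] give an objective on which local descent succeeds from the full node set but fails from the empty set.

The closest results to ours concern low-rank factorizations of semidefinite programs, with rows on a sphere. Bandeira, Boumal and Voroninski [4], and McRae et al. [14], show that these have no spurious local optima for two disjoint communities. The second paper does so near the exact recovery threshold. We know of no published result of this kind for a non-convex objective on membership matrices with a growing number of communities, or with overlaps.

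### 3.2 Relaxations and overlaps

Chen and Xu [8] give the benchmark condition for exact recovery of many disjoint communities by convex programming. We obtain the same condition, up to constants, for every local maximum of a non-convex objective. Overlapping communities can be recovered by methods unrelated to modularity, including neighborhood comparison [1], tensor decomposition [2] and spectral algorithms [13]. Arroyo and Levina [3] study the fixed points of a thresholded power iteration.

The idea of regularizing away poor local optima is not new. Pavan and Pelillo [17] subtract a multiple of the identity from a similarity matrix to suppress small clusters. Zhang and Moore [21] use a positive temperature to keep modularity from fitting noise. The bias plays a similar role here.

## 4 Biased soft modularity

Given $\rho>0$ and a vector $v$ with positive entries, let
$$B=W-\rho\,vv^T .$$
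The choice $v=\mathbf 1$ is the *uniform null model* [18, 19]. The choice $v_i=nw_i/w$ is the *Newman–Girvan null model*, with resolution $\gamma=\rho n^2/w$. For $\lambda\ge0$, we maximize over $\mathcal X$ the function
$$F_\lambda(p)=\langle p,Bp\rangle-\lambda\|p\|^2. \tag{1}$$
With the Newman–Girvan null model and $\gamma=1$, the function $F_0/w$ is the soft modularity of [12]. The penalty equals $\lambda n$ on every partition, so it does not change how partitions are ranked.

The update of node $i$, with step size $t'$ and bias $b$, is
$$p_{i\cdot}\leftarrow\pi\big(b\,p_{i\cdot}+t'(Bp)_{i\cdot}\big). \tag{2}$$
For the Newman–Girvan null model and $\gamma=1$, this is the rule of [12, Appendix G]. It is a projected gradient step for $F_\lambda/2$, where
$$\lambda=(1-b)/t'.$$

Our results apply to a class of matrices that contains the local maxima and that can be reached in polynomial time.

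**Definition 4.1.** *Let $\lambda>0$. A matrix $p\in\mathcal X$ is* stable *if it satisfies the following two conditions.*

*(S1) There are numbers $\theta_i$ and a matrix $\Xi$ with $\|\Xi\|\le1/n$ such that $\lambda p_{ik}=\big((Bp+\Xi)_{ik}-\theta_i\big)_+$ for all $i,k$.*

*(S2) Every matrix $H$ with zero row sums that vanishes wherever $p$ vanishes satisfies $\langle H,BH\rangle\le2\lambda\|H\|^2$.*

**Proposition 4.2.** *Every local maximum of $F_\lambda$ is stable, with $\Xi=0$.*

*Proof.* By first-order optimality in row $i$, the number $(Bp)_{ik}-\lambda p_{ik}$ equals a constant $\theta_i$ on the support of the row and is at most $\theta_i$ elsewhere. This is (S1). For $H$ as in (S2), both $p+\varepsilon H$ and $p-\varepsilon H$ are feasible when $\varepsilon$ is small. Hence $\langle H,BH\rangle\le\lambda\|H\|^2$. □

## 5 The relaxation without bias

The experiments of [12] return very sparse matrices with few mixed nodes. The next result shows that the objective itself restricts the overlaps.

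**Theorem 5.1.** *Let $\lambda=0$, and let $G$, $\rho$ and $v$ be arbitrary.*

1. *At a local maximum, the intersection of two clusters contains no four nodes that induce exactly two disjoint edges.*
2. *There is a global maximum at which any two clusters intersect in a clique, and which has at most $n+\chi(G)(K'-1)$ non-zero entries. Here $K'$ is its number of non-empty clusters and $\chi(G)$ is the chromatic number.*

*Proof.* In Appendix A, we use perturbations that leave the null model term unchanged, in the manner of Motzkin and Straus [15]. □

Suppose that two planted communities share $m$ nodes, joined independently with a fixed probability in $(0,1)$. Splitting these nodes into groups of four shows that the forbidden pattern appears with probability $1-e^{-\Omega(m)}$. For $b=1$, the clusters of a local maximum thus cannot reproduce a large overlap, at any resolution.

## 6 Landscape in the overlapping block model

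### 6.1 The model

Fix communities $C_1,\dots,C_K\subset V$, with sizes $s_c=|C_c|$. Let $s$ be the smallest size and $s_{\max}$ the largest. A node is *free*, *pure* or *shared* if it lies in zero, one or several communities. We use the following quantities:

- $C_c^\circ$ is the set of pure nodes of $C_c$, and $\omega=\max_c|C_c\setminus C_c^\circ|$;
- $L_i$ is the number of communities containing $i$, and $L=\max_iL_i$;
- $\kappa$ is the largest difference in size between two communities that intersect;
- $\Gamma_{ij}=1$ if some community contains both $i$ and $j$ (possibly with $i=j$), and $\Gamma_{ij}=0$ otherwise.

Distinct nodes $i,j$ are joined independently, with probability $p_{\rm in}$ if $\Gamma_{ij}=1$ and $p_{\rm out}$ otherwise. We assume $\Delta=p_{\rm in}-p_{\rm out}>0$, and we write $d$ for the largest expected degree. The overlapping model of [12] is a chain of communities of equal size.

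**Definition 6.1.** *A matrix $p\in\mathcal X$ is* aligned *if, after a permutation of the labels:*

1. *the row of each non-free node $i$ is supported on $\{c:i\in C_c\}$;*
2. *each free node $i$ has $p_{ic}=0$ for $c\le K$ and $p_{ik}\le3/n$ for $k>K$;*
3. *$C_c=\{i:(Bp)_{ic}>0\}$ for each $c\le K$.*

*It is* exact *if, in addition, cluster $c$ equals $C_c$ for each $c\le K$.*

An aligned matrix determines all the communities. The first $K$ columns are those that contain an entry equal to $1$, and property 3 then gives $C_c$. When there are no shared nodes, every aligned matrix is exact. When there are no free nodes, an aligned matrix has at most $\sum_cs_c$ non-zero entries.

### 6.2 Main results

Fix $\eta\in(0,1/4)$, and choose the resolution so that
$$\rho=p_{\rm out}+r\Delta,\qquad \tfrac12+\eta\le r\le1-\eta. \tag{3}$$

**Theorem 6.2.** *There is a constant $C$, depending only on $\eta$, with the following property. Take the uniform null model with $\rho$ as in (3), and assume that*
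$$\Delta^2s\ge C\,p_{\rm in}\log n,\qquad C\big(\sqrt d+L\,p_{\rm in}\,\omega\big)\le\lambda\le\frac{\Delta s}{C}. \tag{4}$$
*Then, with probability at least $1-2/n$:*

1. *every stable matrix is aligned;*
2. *$F_\lambda$ has exactly one local maximum, up to a permutation of the labels;*
3. *if also $\lambda\ge CL\big(\sqrt{p_{\rm in}s_{\max}\log n}+\Delta\kappa\big)$, every stable matrix is exact.*

*Proof.* In Appendix C, we check the hypotheses of Theorem 6.4 below. □

The number $K$ does not appear in the conditions. Three special cases show their strength.

**Disjoint communities of equal size.** With any number of free nodes, an admissible $\lambda$ exists as soon as
$$\Delta^2s^2\ge C'\,(n\,p_{\rm out}+s\,p_{\rm in}\log n). \tag{5}$$
For $p_{\rm out}$ bounded away from $1$, this is the condition of Chen and Xu [8] for semidefinite programming, up to the constant. The second term is the usual scale for exact recovery, and the first is the Kesten–Stigum scale. In the symmetric block model with $K\le n^{1/2-\varepsilon}$, low-degree polynomials fail below the Kesten–Stigum bound [9], so no efficient method is expected to improve the order of this term. For $K\gg\sqrt n$, other algorithms can go below it [9].

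**The chain of [12].** Here $L\le2$ and $\kappa=0$. All three conclusions hold for a suitable $\lambda$ under (5), provided that $\omega\le(1-p_{\rm out}/p_{\rm in})\,s/C'$. When $p_{\rm out}/p_{\rm in}$ is bounded away from $1$, a constant fraction of each community may be shared.

**Planted clique.** Take $K=1$, $p_{\rm in}=1$ and $p_{\rm out}=1/2$. If $s\ge C'\sqrt n$, then for a suitable $\lambda$ of order $\sqrt n$, every local maximum has the planted clique as a cluster.

The result also holds for the null model of [12] when the degrees are nearly equal.

**Theorem 6.3.** *Consider a sequence of models with $n\to\infty$, communities of equal size $s$, no free nodes and $L\le2$, such that*
$$\frac{\Delta^2s^2}{n\,p_{\rm out}+s\,p_{\rm in}\log n}\to\infty,\qquad\frac{p_{\rm in}\,\omega}{\Delta s}\to0 .$$
*Assume that either $\omega=0$ or $s\,p_{\rm in}/(n\,p_{\rm out})\to0$. Take the Newman–Girvan null model with $\rho$ as in (3). Let $\lambda=\ell\Delta s$, where $\ell>0$ is fixed and small enough in terms of $\eta$. With probability tending to $1$, every stable matrix is exact, and $F_\lambda$ has exactly one local maximum up to a permutation of the labels.*

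*Proof.* See Appendix C. □

### 6.3 A deterministic criterion

Both theorems follow from a statement that involves no randomness.

**Theorem 6.4.** *For each $\eta\in(0,1/4)$ there is $\delta>0$ with the following property. Let $B$ be any symmetric matrix with entries in $[-1,1]$. Let $\Delta\in(0,1]$, $r\in[\frac12+\eta,1-\eta]$ and $v\in[1-\delta,1+\delta]^n$, and set*
$$M_{ij}=\Delta\,v_iv_j(\Gamma_{ij}-r),\qquad E=B-M,$$
$$\varepsilon_{ic}=\Big|\sum_{j\in C_c^\circ}E_{ij}\Big|+\sum_{j\in C_c\setminus C_c^\circ}|B_{ij}| .$$
*Assume that*
$$1+L\Delta\omega+\|E\|_{\rm op}\le\delta\lambda,\qquad\lambda\le\delta\Delta s,\qquad\varepsilon_{ic}\le\delta\Delta s_c\ \text{ for all }i,c. \tag{6}$$
*Then every stable matrix is aligned, and $F_\lambda$ has exactly one local maximum up to a permutation of the labels. Moreover, every stable matrix satisfies $|p_{ic}-1/L_i|\le\tau/\lambda$ for $i\in C_c$, where*
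$$\tau=\Delta\kappa+2\Big(1+\Delta\omega+3\|v-\mathbf 1\|_\infty\Delta s_{\max}+\max_{i,c}\varepsilon_{ic}\Big).$$
*In particular, it is exact if $\lambda>L\tau$.*

*Proof.* The proof is in Appendix B. Its main difficulty is that a community could be spread over many labels, with entries as small as $1/n$. We measure by a number $R$ how much the columns that no community owns differ from each other. We show that their entries on pure nodes have total norm $O(\delta R)$. We also show that $R$ is at most a constant times this norm. Up to the error $\Xi$, both quantities must vanish. □

Some restriction on the overlaps is necessary. Let the communities be the rows and the columns of an $s\times s$ grid, with $p_{\rm in}=1$, $p_{\rm out}=0$ and $v=\mathbf 1$. At the partition into rows, $(Bp)_{ik}$ equals $(1-\rho)s-1$ for the label of $i$, and is at most $0$ for the other labels. This partition misses half of the communities, and it is a local maximum whenever $\lambda<(1-\rho)s-1$.

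## 7 Soft clustering algorithm

A fixed point of (2) need not be a local maximum. For instance, the matrix with all entries equal to $1/n$ is always fixed. We therefore add a standard step along a direction of positive curvature. Fix $b\in[0,1/2]$, and set $t'=(1-b)/\lambda$ and $\nu=n^{-5}$.

- **Initialization:** take any $p\in\mathcal X$, for example $p=I$.
- **One epoch:** apply (2) once to each node, in any order. If $p$ has moved by more than $\nu$ in norm, start another epoch.
- **Curvature step:** otherwise, consider the matrices $H$ with zero row sums that vanish wherever $p_{ik}<\nu$. If one of them has $\|H\|=1$ and $\langle H,BH\rangle>2\lambda$, replace $p$ by the better of $p\pm\nu H$ and start another epoch.
- **Output:** otherwise, move the mass of the entries smaller than $\nu$ in each row to a largest entry of that row, and stop.

The curvature step is a symmetric eigenvalue problem of dimension at most $n^2$.

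**Theorem 7.1.** *Let $B$ be symmetric with entries in $[-1,1]$, let $n\ge3$ and let $2\le\lambda\le n$. From any starting point, the algorithm stops after $O(n^{12})$ epochs and returns a stable matrix. In the settings of Theorems 6.2 and 6.3, it therefore recovers all the communities with the stated probability, simultaneously for all starting points and update orders.*

*Proof.* In Appendix D, we show that $F_\lambda$ increases by at least $\nu^2$ between the starts of two consecutive epochs. □

We have not tried to optimize the exponent. The projection in (2) is taken over all $n$ labels, and we do not claim that the intermediate matrices are sparse.

## 8 Conclusion

Without a bias, the local maxima of soft modularity cannot represent a typical large overlap. With a bias between the noise level and the signal level, and a suitable resolution, the objective has a single local maximum, which gives the planted communities whatever their number.

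The constants are not sharp, and the choice of $\rho$ requires approximate knowledge of $p_{\rm in}$ and $p_{\rm out}$. It remains open whether random perturbations can replace the curvature step, and whether the same guarantee can be obtained with sparse iterates.

## A Proof of Theorem 5.1

**Part 1.** Suppose that two such edges lie in clusters $k$ and $l$. The indicator vectors of the two edges span a plane on which $W$ is positive definite. This plane contains a vector $x\ne0$ with $v^Tx=0$. Let $H=x(e_k-e_l)^T$. Both $p\pm\varepsilon H$ are feasible for small $\varepsilon$, and $\langle H,BH\rangle=2x^TWx>0$. So $p$ is not a local maximum.

**Part 2.** Take a global maximum $p$ with as few non-zero entries as possible. Let $I$ be an independent set of $G$. Consider the bipartite graph that joins $i\in I$ to label $k$ when $p_{ik}>0$.

Suppose that it has a cycle. Define $H$ by giving the successive edges $(i,k)$ of the cycle the values $\pm1/v_i$, with alternating signs. Then $H\mathbf 1=0$, $v^TH=0$ and $\langle H,WH\rangle=0$. Thus $F_0$ is affine in the direction $H$, and it is constant in that direction by optimality. Moving along $H$ until an entry vanishes contradicts the choice of $p$.

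The bipartite graph is therefore a forest, with at most $|I|+K'-1$ edges. Summing over the classes of a proper coloring gives the bound. Two non-adjacent nodes in two common clusters would form a cycle, so intersections are cliques. □

## B Proof of Theorem 6.4

Set $a=\eta/10$. Throughout, $\delta$ is small enough in terms of $\eta$, and the constants in $O(\cdot)$ depend only on $\eta$.

### B.1 Preliminaries

By (6), we have $\Delta s\ge\delta^{-2}$, $\lambda\le n$ and $\omega\le\delta^2s$. Each community has at least two pure nodes, so $K\le n/2$. The definition of $M$ gives
$$|M_{ij}-\Delta(\Gamma_{ij}-r)|\le3\delta\Delta,\qquad|M_{ij}|\le\Delta,\qquad|E_{ij}|\le2. \tag{7}$$
Also, $M_{ij}\ge\eta\Delta/2$ when $\Gamma_{ij}=1$, and $M_{ij}<0$ when $\Gamma_{ij}=0$. For any vector $z$, dropping the term $-r\Delta(v^Tz)^2$ gives
$$z^TMz\le2\Delta\sum_c\Big(\sum_{i\in C_c}|z_i|\Big)^2. \tag{8}$$

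We need one more property of the projection. For $\alpha>0$,
$$\|\pi(\alpha y)-\pi(y)\|\le|\alpha-1|\,\|\pi(y)\|. \tag{9}$$
Indeed, $u=\pi(y)$ and $u'=\pi(\alpha y)$ satisfy $\langle y-u,u'-u\rangle\le0$ and $\langle\alpha y-u',u-u'\rangle\le0$. Adding $\alpha$ times the first inequality to the second gives $\|u'-u\|^2\le(\alpha-1)\langle u,u'-u\rangle$, which implies (9).

Let $p$ be stable. Write $g=Bp+\Xi$ and $\zeta=\|\Xi\|\le1/n$. Summing the inequality $\lambda p_{ik}\ge g_{ik}-\theta_i$ over the $n$ labels gives $\lambda\ge-n-1-n\theta_i$. Hence $\theta_i\ge-3$, and
$$p_{ik}>0\ \Rightarrow\ (Bp)_{ik}>-4,\qquad\quad p_{ik}=1\ \Rightarrow\ (Bp)_{ik}\ge\lambda-4\ge0. \tag{10}$$

### B.2 Few nodes hold a label fractionally

**Lemma B.1.** *For every community $c$ and label $k$, the set $S=\{i\in C_c^\circ:0<p_{ik}<1\}$ has at most $\sigma=12\lambda/(\eta\Delta)$ elements.*

*Proof.* For each $i\in S$, choose a label $l(i)\ne k$ with $p_{il(i)}>0$, and set $H_{i\cdot}=e_k-e_{l(i)}$. Let the other rows of $H$ be zero. Then $\|H\|^2=2|S|$, and $\langle H_{i\cdot},H_{j\cdot}\rangle\ge1$ for $i,j\in S$. By (S2),
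$$\tfrac12\eta\Delta|S|^2\le\langle H,MH\rangle\le(2\lambda+\|E\|_{\rm op})\|H\|^2\le6\lambda|S|.\qquad\square$$

Note that $\Delta\sigma=O(\lambda)$ and $\sigma=O(\delta s)$.

### B.3 Settled communities

We say that $C_c$ is *settled* on label $k$ if at least $(1-a)s_c$ of its pure nodes have $p_{ik}=1$. A community is settled on at most one label.

**Lemma B.2.** *If $C_c$ is settled on $k$, then at most $as_c$ nodes outside $C_c$ have $p_{ik}>0$. No other community is settled on $k$.*

*Proof.* Let $x=p_{\cdot k}$, $t=\mathbf 1^Tx/s_c$ and $r'=r-3\delta$. For small $\delta$, we have $r'\ge1/2$ and $(1-r')/r'\le1-2\eta$. Since $\|x\|^2\le ts_c$, (6) and (7) give
$$\|Ex\|\le\delta^2\Delta s_c\sqrt{ts_c},\qquad(Mx)_i\le\Delta\big((\Gamma x)_i-r'ts_c\big).$$

At least $s_c/2$ pure nodes of $C_c$ have $x_i=1$. One of them has $(Ex)_i\le\delta^2\Delta s_c\sqrt{2t}$. For this node $(\Gamma x)_i\le s_c$, and $(Bx)_i\ge0$ by (10). It follows that
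$$r't\le1+\delta^2\sqrt{2t}.$$
This forces $t\le3$, and then $r't\le1+a$.

Now let $i\notin C_c$. Then $\Gamma_{ij}=0$ for all $j\in C_c^\circ$, so $(\Gamma x)_i\le(t-1+a)s_c$. Therefore
$$\frac{(Mx)_i}{\Delta s_c}\le(1-r')t-1+a\le(1+a)(1-2\eta)-1+a\le-\eta .$$
If $x_i>0$, then (10) gives $(Ex)_i\ge\eta\Delta s_c-4\ge\eta\Delta s_c/2$. By the bound on $\|Ex\|$, there are at most $12\delta^4s_c/\eta^2\le as_c$ such nodes.

If two communities were settled on $k$, this bound would fail for the smaller one. □

Permute the labels so that each settled community $C_c$ is settled on label $c$. Let $D$ be the set of all remaining labels, so that $|D|\ge n/2$. Let $X$ be the submatrix of $p$ formed by the columns in $D$, and let $\bar x$ be the average of these columns. Set
$$\widetilde X=X-\bar x\mathbf 1^T,\qquad R=\|\widetilde X\|.$$
We have $\|\bar x\|_1\le2$, and thus $|(E\bar x)_i|\le4$ for all $i$.

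Next, define an error matrix $Y$ with one column for each settled community:
$$Y_{ic}=\begin{cases}p_{ic}-1&\text{if }i\in C_c^\circ,\\0&\text{if }i\in C_c\setminus C_c^\circ,\\p_{ic}&\text{if }i\notin C_c.\end{cases}$$
By Lemma B.2, $\|Y_{\cdot c}\|_1\le2as_c$. Call a node $i$ *good* if
$$\|(EY)_{i\cdot}\|^2+\|(E\widetilde X)_{i\cdot}\|^2\le\lambda^2,$$
and *bad* otherwise. Let $\beta$ be the number of bad nodes.

**Lemma B.3.** *Let $i$ be good and let $C_c$ be settled.*

1. *If $i\notin C_c$, then $(Bp)_{ic}<0$ and $p_{ic}=0$.*
2. *If $i\in C_c$, then $(Bp)_{ic}>0$ and $\theta_i\ge5a\Delta s_c$.*
3. *If $i\in C_c^\circ$, then $p_{ic}=1$.*

*Moreover, $\beta\le2\delta^2R^2$.*

*Proof.* Column $c$ of $p$ is the sum of the indicator of $C_c^\circ$, the vector $Y_{\cdot c}$, and a vector with entries in $[0,1]$ supported on $C_c\setminus C_c^\circ$. Hence
$$\big|(Bp)_{ic}-\Delta s_c(\mathbf 1_{i\in C_c}-r)\big|\le3\delta\Delta s_c+\Delta\omega+\varepsilon_{ic}+\Delta\|Y_{\cdot c}\|_1+|(EY)_{ic}|.$$
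The right-hand side is at most $4a\Delta s_c$.

If $i\notin C_c$, we get $(Bp)_{ic}\le-\Delta s_c/3\le-4$, and (10) gives claim 1.

If $i\in C_c$, we get $(Bp)_{ic}\ge6a\Delta s_c$. Then $\theta_i\ge g_{ic}-\lambda\ge5a\Delta s_c$, which is claim 2.

Let $i\in C_c^\circ$ and $k\in D$. Column $k$ has mass at most $as_c$ on $C_c$, and $M_{ij}<0$ for $j\notin C_c$. So
$$g_{ik}=(MX)_{ik}+(E\widetilde X)_{ik}+(E\bar x)_i+\Xi_{ik}\le a\Delta s_c+\lambda+5<\theta_i .$$
Thus $p_{ik}=0$. Claim 1 excludes the labels of the other settled communities, and claim 3 follows.

By claims 1 and 3, the good rows of $Y$ are zero. Every row of $Y$ has squared norm at most $2$. Therefore
$$\beta\le\lambda^{-2}\|E\|_{\rm op}^2\big(\|Y\|^2+R^2\big)\le\delta^2(2\beta+R^2),$$
which gives the last claim. □

### B.4 Unsettled communities are dominated by noise

Let $X^\circ$ be the submatrix of $X$ formed by the rows of pure nodes.

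**Lemma B.4.** *We have $\|X^\circ\|^2=O\big(\delta^2(R^2+\zeta^2)\big)$. If some community is not settled, then $8\delta^2(R^2+\zeta^2)\ge1/n$.*

*Proof.* By Lemma B.3, the settled communities contribute at most $\beta\le2\delta^2R^2$ to $\|X^\circ\|^2$.

Let $C_c$ be unsettled, and let $\beta_c$ be its number of bad pure nodes. Put $N=E\widetilde X+\Xi_D$, where $\Xi_D$ consists of the columns of $\Xi$ in $D$. For $i\in C_c^\circ$, we have $(MX)_{i\cdot}=v_ih$, where
$$h=\Delta\sum_jv_j(\mathbf 1_{j\in C_c}-r)X_{j\cdot}$$
does not depend on $i$. Let $u=\pi(h/\lambda)$, with the projection taken in $\mathbb R^D$.

If $i\in C_c^\circ$ is good, its row is supported on $D$ by Lemma B.3. Condition (S1) then reads
$$X_{i\cdot}=\pi\big((v_ih+N_{i\cdot})/\lambda\big),$$
because the remaining term $(E\bar x)_i$ is the same for all labels in $D$. By (9), $\|X_{i\cdot}-u\|\le\delta\|u\|+\|N_{i\cdot}\|/\lambda$. If $i$ is bad, we use $\|X_{i\cdot}-u\|^2\le2$. Altogether,
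$$\sum_{i\in C_c^\circ}\|X_{i\cdot}-u\|^2\le2\delta^2s_c\|u\|^2+\Phi_c,\qquad\Phi_c=2\beta_c+\frac2{\lambda^2}\sum_{i\in C_c^\circ}\|N_{i\cdot}\|^2. \tag{11}$$

Now fix $k\in D$. Fewer than $(1-a)s_c$ pure nodes of $C_c$ have $p_{ik}=1$, and at most $\sigma$ have $0<p_{ik}<1$. So at least $as_c-\omega-\sigma\ge as_c/2$ of them have $p_{ik}=0$. Summing over $k$, we see that the left-hand side of (11) is at least $\frac a2s_c\|u\|^2$. Hence
$$\tfrac a4\,s_c\|u\|^2\le\Phi_c .$$
Together with (11), this gives $\sum_{i\in C_c^\circ}\|X_{i\cdot}\|^2=O(\Phi_c)$. Since $\|u\|^2\ge1/n$, it also gives $\Phi_c\ge1/n$.

The sets $C_c^\circ$ are disjoint, so the sum of $\Phi_c$ over the unsettled communities is at most
$$2\beta+\frac{2\|N\|^2}{\lambda^2}\le4\delta^2R^2+4\delta^2R^2+\frac{4\zeta^2}{\lambda^2}\le8\delta^2(R^2+\zeta^2).$$
Both claims follow. □

### B.5 Only pure nodes can sustain differences between columns

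**Lemma B.5.** *We have $R^2\le6\delta(R^2+\zeta^2)+O(\|X^\circ\|^2)$.*

*Proof.* Write $X=A+Z$. The matrix $Z$ keeps those rows of pure nodes that contain an entry equal to $1$, and $A$ keeps all the other rows. The number of non-zero rows of $Z$ is $\|Z\|^2\le\|X^\circ\|^2$. Let $\bar y$ be the average column of $A$, and let $\widetilde A=A-\bar y\mathbf 1^T$. Then $\|\bar y\|_1\le2$ and
$$\|\widetilde A\|^2\le R^2\le\|\widetilde A\|^2+\|X^\circ\|^2. \tag{12}$$

The map $x\mapsto x_+$ is non-decreasing and $1$-Lipschitz, so (S1) gives
$$\lambda(p_{ik}-p_{il})^2\le(p_{ik}-p_{il})(g_{ik}-g_{il}).$$
Sum this inequality over $k,l\in D$ and over the rows kept in $A$. We obtain $\lambda\|\widetilde A\|^2\le\langle\widetilde A,BX+\Xi_D\rangle$. The rows of $\widetilde A$ sum to zero, so this can be written as
$$\lambda\|\widetilde A\|^2\le\langle\widetilde A,M\widetilde A\rangle+\langle\widetilde A,MZ\rangle+\langle\widetilde A,E\widetilde X+\Xi_D\rangle. \tag{13}$$
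We bound the three terms in turn.

*First term.* Let $m_{ck}=\sum_{i\in C_c^\circ}A_{ik}$, and let $\bar m_c$ be its average over $k\in D$. The entries of $A$ on pure nodes are smaller than $1$. By Lemma B.1, $m_{ck}$ has at most $\sigma$ non-zero terms. Thus
$$m_{ck}\le\sigma,\qquad\sum_{c,k}m_{ck}^2\le\sigma\|X^\circ\|^2.$$
We also have $\sum_{i\in C_c^\circ}|\widetilde A_{ik}|\le m_{ck}+\bar m_c$ and $\sum_k(m_{ck}+\bar m_c)^2\le4\sum_km_{ck}^2$. For the shared nodes, the Cauchy–Schwarz inequality gives
$$\sum_{c,k}\Big(\sum_{i\in C_c\setminus C_c^\circ}|\widetilde A_{ik}|\Big)^2\le L\omega R^2.$$
Applying (8) to each column of $\widetilde A$, we find
$$\langle\widetilde A,M\widetilde A\rangle\le4\Delta L\omega R^2+16\Delta\sigma\|X^\circ\|^2\le4\delta\lambda R^2+O(\lambda\|X^\circ\|^2).$$

*Second term.* A non-zero row of $Z$ belongs to a node $j\in C_c^\circ$ and equals $e_k$, for some $c$ and $k$. Its contribution is
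$$\sum_iA_{ik}M_{ij}-\sum_i\bar y_iM_{ij}\le\Delta(m_{ck}+\omega)+2\Delta=O(\lambda).$$
So the second term is at most $O(\lambda\|X^\circ\|^2)$.

*Third term.* It is at most $\delta\lambda R^2+R\zeta\le2\delta\lambda(R^2+\zeta^2)$, because $\delta\lambda\ge1$.

Insert these bounds into (13), divide by $\lambda$, and use (12). □

### B.6 End of the proof

Lemmas B.4 and B.5 give $R^2=O(\delta)(R^2+\zeta^2)$. For small $\delta$, this implies
$$R\le\zeta\le1/n.$$
By Lemma B.4, every community is settled. By Lemma B.3, $\beta<1$, so every node is good.

**Alignment.** Lemma B.3 gives property 3 of Definition 6.1. It also gives $p_{ic}=0$ whenever $c\le K$ and $i\notin C_c$. For $k\in D$ and every node $i$, we have $p_{ik}\le\bar x_i+R\le3/n$, which completes property 2. This bound also gives $g_{ik}\le4$ for $k\in D$. A non-free node has $\theta_i>4$ by Lemma B.3, so its row vanishes on $D$. This proves property 1.

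**Uniqueness.** A global maximum exists by compactness. At any local maximum we may take $\Xi=0$, so $R=0$ and each free row is uniform on $D$. Let $p$ and $p'$ be two local maxima, labeled as above. Their difference $H=p-p'$ is supported on the shared rows.

Apply the inequality $(x_+-y_+)^2\le(x_+-y_+)(x-y)$ to (S1), and sum over all entries. The thresholds cancel because $H\mathbf 1=0$. Using (8), we get
$$\lambda\|H\|^2\le\langle H,BH\rangle\le(2\Delta L\omega+\|E\|_{\rm op})\|H\|^2\le2\delta\lambda\|H\|^2.$$
Hence $H=0$.

**Memberships.** Column $c$ of an aligned matrix equals $1$ on $C_c^\circ$ and $0$ outside $C_c$. For $i\in C_c$, it follows that
$$|g_{ic}-\Delta(1-r)s_c|\le1+\Delta\omega+3\|v-\mathbf 1\|_\infty\Delta s_c+\varepsilon_{ic}.$$
If $i\in C_c\cap C_{c'}$, then $|g_{ic}-g_{ic'}|\le\tau$, and (S1) gives $|p_{ic}-p_{ic'}|\le\tau/\lambda$. The $L_i$ entries $p_{ic}$ with $i\in C_c$ sum to $1$, so each is within $\tau/\lambda$ of $1/L_i$. They are all positive if $\lambda>L\tau$. □

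## C Proofs of Theorems 6.2 and 6.3

Let $\Pi=p_{\rm out}\mathbf 1\mathbf 1^T+\Delta\Gamma$ and $E^0=W-\Pi$. The matrix $\Pi$ differs from the expectation of $W$ only on the diagonal, and by at most $1$. In both theorems we may assume that $p_{\rm in}s\ge2\log n$ and $\omega<s$. In particular, $d\ge\log n$ and $K\le n$.

We use the following bound of Bandeira and van Handel [5, Corollary 3.12 and Remark 3.13]. Let $A$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$. Suppose that the variances in each row sum to at most $d$. Then, for a universal constant $C_1$ and all $t\ge0$,
$$\mathbb P\big(\|A\|_{\rm op}>C_1\sqrt d+t\big)\le n\,e^{-t^2/C_1}.$$

We combine this with Bernstein's inequality and a union bound over the at most $n^2$ pairs $(i,c)$. For a universal constant $C_0$, with probability at least $1-2/n$, we have
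$$\|E^0\|_{\rm op}\le C_0\sqrt d \tag{14}$$
and, for all $i$ and $c$,
$$\Big|\sum_{j\in C_c^\circ}E^0_{ij}\Big|+\sum_{j\in C_c\setminus C_c^\circ}(W_{ij}+p_{\rm in})\le C_0\big(\sqrt{p_{\rm in}s_c\log n}+p_{\rm in}\omega\big). \tag{15}$$

**Proof of Theorem 6.2.** Here $v=\mathbf 1$ and $E=E^0$. The entries of $B$ lie in $[-1,1]$ and satisfy $|B_{ij}|\le W_{ij}+p_{\rm in}$. So $\varepsilon_{ic}$ is bounded by the right-hand side of (15). By (4),
$$\sqrt{p_{\rm in}s_c\log n}\le\frac{\Delta s_c}{\sqrt C},\qquad p_{\rm in}\omega\le\frac{\Delta s}{C^2},\qquad1+L\Delta\omega+\|E\|_{\rm op}\le\frac{(C_0+1)\lambda}{C}.$$
Thus (6) holds for large $C$, and Theorem 6.4 gives claims 1 and 2.

Moreover, $\tau$ is at most a universal constant times $\Delta\kappa+p_{\rm in}\omega+\sqrt{p_{\rm in}s_{\max}\log n}$. Under the additional assumption of claim 3, we therefore have $\lambda>L\tau$ for large $C$. □

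**Proof of Theorem 6.3.** All estimates below hold with probability tending to $1$. Here $v_i=nw_i/w$ and $E=E^0+E^1$, where $E^1_{ij}=(1-v_iv_j)\Pi_{ij}$. Since $d\le np_{\rm out}+2sp_{\rm in}$, the right-hand sides of (14) and (15) are $o(\Delta s)$. So is $1+L\Delta\omega$.

A pure node has expected degree $d_0=(n-1)p_{\rm out}+(s-1)\Delta\ge(s-1)p_{\rm in}$. A shared node has expected degree in $[d_0,d_0+\Delta s]$. The assumptions give $\sqrt{\log n/d_0}=o(\Delta/p_{\rm in})$. If shared nodes exist, they also give $\Delta s/d_0=o(\Delta/p_{\rm in})$. By Chernoff's bound,
$$\|v-\mathbf 1\|_\infty=o(\Delta/p_{\rm in}).$$
Hence $\rho v_iv_j\le p_{\rm in}$, so $|B_{ij}|\le\min(1,W_{ij}+p_{\rm in})$. The entries of $E^1$ are uniformly $o(\Delta)$. Together with (15), this gives $\max_{i,c}\varepsilon_{ic}=o(\Delta s)$.

It remains to bound $\|E^1\|_{\rm op}$. Since $\|\Gamma\|_{\rm op}\le2s$,
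$$\|E^1\|_{\rm op}\le6\|v-\mathbf 1\|_\infty\Delta s+3p_{\rm out}\sqrt n\,\|v-\mathbf 1\|. \tag{16}$$
There are at most $K\omega\le2n\omega/s=o(n)$ shared nodes, and each degree has variance at most $d=o(\Delta^2s^2)$. By Markov's inequality, $\sum_i(w_i-d_0)^2=o(n\Delta^2s^2)$. Replacing $d_0$ by the mean $w/n$ can only decrease this sum, and $w/n\sim d_0\ge(n-1)p_{\rm out}$. So both terms in (16) are $o(\Delta s)$.

Thus (6) holds for every fixed $\ell\le\delta$, and $\tau=o(\lambda)$. Theorem 6.4 gives the result. □

## D Proof of Theorem 7.1

**Termination.** Suppose that (2) changes row $i$ by $y_i$, and let $\nabla=(Bp)_{i\cdot}-\lambda p_{i\cdot}$ before the update. The new row is $\pi(p_{i\cdot}+t'\nabla)$, so $t'\langle\nabla,y_i\rangle\ge\|y_i\|^2$. Since $1/t'\ge\lambda$, the function $F_\lambda$ increases by
$$2\langle\nabla,y_i\rangle+(B_{ii}-\lambda)\|y_i\|^2\ge(\lambda-1)\|y_i\|^2\ge\|y_i\|^2.$$
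An epoch that moves $p$ by more than $\nu$ therefore gains at least $\nu^2$.

In a curvature step, both matrices $p\pm\nu H$ are feasible. The average of their values exceeds $F_\lambda(p)$ by $\nu^2(\langle H,BH\rangle-\lambda)\ge\nu^2$. The function $F_\lambda$ takes its values in $[-2n^2,n^2]$, so there are at most $3n^2/\nu^2+1=O(n^{12})$ epochs.

**Stability.** Let $p$ be the matrix after the last epoch. Let $p^{(i)}$ be the matrix just before the update of node $i$ in that epoch, and let $y_i$ be the change in row $i$. Considering the positive and the zero entries of (2) separately, we find a number $\theta_i$ such that
$$\lambda p_{ik}=\Big((Bp^{(i)})_{ik}-\frac b{t'}\,y_{ik}-\theta_i\Big)_+ .$$
So $p$ satisfies the equation in (S1), with
$$\Xi_{i\cdot}=\big(B(p^{(i)}-p)\big)_{i\cdot}-\frac b{t'}\,y_i .$$
We have $\|p^{(i)}-p\|\le\nu$ and $b/t'\le\lambda\le n$, and the rows of $B$ have norm at most $\sqrt n$. Hence $\|\Xi\|\le2n\nu$.

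The output $p'$ satisfies $\|p'-p\|\le2n^{3/2}\nu$, and it vanishes wherever $p$ does. It therefore satisfies the same equation with $\Xi'=\Xi+(B-\lambda I)(p-p')$, and
$$\|\Xi'\|\le2n\nu+4n^{5/2}\nu\le1/n.$$
This is (S1). Finally, the support of $p'$ is $\{(i,k):p_{ik}\ge\nu\}$. No curvature step was available on this support, which is (S2). □
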